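# Voltage Collapse Among Selfish Loads: A Graph Rigidity Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage collapse has been explained as a failure of loads to cooperate. We ask how many loads must cooperate, and which loads fail when too few do. We use a quasi-static model of a DC or AC network of arbitrary topology, with resistive or resistive-inductive lines and loads of fixed unity or lagging power factor. A selfish load tracks its demand, but backs off when a larger conductance would bring it less power.

Draw each selfish load as an edge between its two terminals. When the other loads keep their conductances bounded, collapse is impossible if and only if every $k\ge2$ terminals carry at most $2k-3$ edges. This is Laman's condition from the theory of planar bar frameworks. The least number of loads that must cooperate is therefore the number of redundant bars in the load graph.

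Under heavy demand we also determine the fate of every selfish load. Its conductance converges, grows like an integer power of time, or grows exponentially at a rational rate. The three classes, the powers and the rates depend only on the load graph.

## I. Introduction

A load that is short of power raises its conductance. In an overloaded network this can continue until the voltage vanishes. Avraam, Rines, Sarker, Paganini and Mallada [1] describe this process as a game among loads that share one DC bus. They attribute the collapse to selfishness and prevent it with cooperating loads. A sequel [2] also treats the star network, and both papers leave general DC and AC networks open. For meshed DC networks, the feasibility and stability of constant power loads are well understood [3], but those loads are not strategic.

The payoff in [1] is constructed to reproduce a given load dynamics. It rewards a load for becoming a short circuit, although the load then receives nothing, and even a single load can collapse. To isolate the effect of competition, we let each load value the power it receives, up to its demand. Three questions follow:

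- In which networks can competition alone cause collapse?
- How many loads must cooperate to exclude it?
- If they do not, which loads collapse, and how fast?

We answer all three for lossy networks without capacitive elements. Loads may have different power factors and may join any two conductors, as in bipolar DC and three-phase systems. The answers do not involve the line impedances. For instance, three selfish loads in wye cannot collapse, and neither can three in delta, but the six together can.

Earlier equilibrium results for related circuit games assume compact strategy sets, which exclude collapse from the outset. Examples are wireless receivers that tune their resistances [4] and current-limited converters [5]. Simultaneous conjugate matching, in which reactances are also free, is known to be possible for unconditionally stable multiports [6].

The closest static result concerns resistor networks. There, the products of edge conductance and effective resistance fill the relative interior of the spanning tree polytope, and they determine the conductances up to scaling; see [7]. Our criterion for existence and uniqueness of a heavy-demand equilibrium could be derived from this in the DC case. In AC networks the tree weights are complex, and we need a different convexity argument (Proposition 1).

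Several other ideas are borrowed. Logarithmic payoffs and strategies yield a concave potential in the supply function game of [8]. Our three classes of loads form the principal partition of Kishi and Kajitani [9]. The exponential rates combine the minimum-norm limit of convex gradient flows [10] with Fujishige's minimum-norm base [11]. For the polynomial rates we adapt the logarithmic ansatz that Haiden, Katzarkov, Kontsevich and Pandit use for quiver flows [12].

Section II presents the model. Section III proves the criterion and finds the least amount of cooperation. Section IV determines the extent and speed of collapse. Section V gives examples and Section VI concludes.

## II. Preliminaries

For a vector $w$ and an index set $S$, write $w(S)=\sum_{i\in S}w_i$, and let $w^\pm\ge0$ be the positive and negative parts of $w$. The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend on neither the load conductances nor the demands.

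### A. Power Network Model

The network has $m$ nodes besides ground. Sources are represented by their Norton equivalents, with current vector $s\in\mathbb C^m$. Without loads, the admittance matrix is $Y_0=G_0-\mathrm jB_0$, where $G_0\succ0$ and $B_0\succeq0$ are real symmetric. This covers lossy inductive lines with mutual coupling.

Load $i\in N=\{1,\dots,n\}$ joins two distinct terminals, one of which may be ground. Let $b_i\in\mathbb R^m$ be its signed incidence vector. Its admittance is $g_i\omega_i$, where the conductance $g_i>0$ is adjustable and $\omega_i=1-\mathrm j\beta_i$ is fixed, with $\beta_i\ge0$. The load voltages and powers are given by
$$
Y(g)=Y_0+\sum_{i\in N}g_i\omega_ib_ib_i^T,\qquad v_i=b_i^TY^{-1}s,\qquad P_i=g_i|v_i|^2. \tag{1}
$$
DC networks are the case of real data, and the star of [1] is the DC case with $m=1$.

Fix $\beta$ such that $B_0\preceq\beta G_0$ and all $\beta_i\le\beta$, and put $\mu=1+\beta^2$. Call a complex symmetric matrix $M=G-\mathrm jB$ *lagging* if $G\succeq0$ and $0\preceq B\preceq\beta G$. Call it *definite* if also $G\succ0$. Thus $Y(g)$ is definite. We use the following standard properties.

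**Lemma 1 (Lagging Matrices).** Let $M=G-\mathrm jB$ be lagging, of order $k$.

1. $\operatorname{rank}M=\operatorname{rank}G$.
2. If $M$ is definite, then $\det G\le|\det M|\le\mu^{k/2}\det G$ and $\|G^{1/2}M^{-1}G^{1/2}\|\le1$. Moreover, for every lagging $M'$,
$$\operatorname{Re}\operatorname{tr}(M^{-1}M')\ge\mu^{-1}\operatorname{tr}(G^{-1}\operatorname{Re}M').$$
3. If the block $M_{22}$ is definite, then $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is lagging. It equals $J^*MJ$ for $J=[\,\mathbb I;\,-M_{22}^{-1}M_{21}]$.

*Proof.* If $M\xi=0$, then $\xi^*G\xi=0$ and so $G\xi=0$. Conversely, $G\xi=0$ forces $B\xi=0$. This proves 1.

For 2, write $M=G^{1/2}(\mathbb I-\mathrm jT)G^{1/2}$ with $0\preceq T\preceq\beta\mathbb I$, and diagonalize $T$. This gives the determinant and norm bounds. It also gives $M^{-1}=R+\mathrm jX$ with $R\succeq\mu^{-1}G^{-1}$ and $X\succeq0$. For $M'=G'-\mathrm jB'$, the real part of the trace is $\operatorname{tr}RG'+\operatorname{tr}XB'$, and the last bound follows.

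The identity in 3 follows by multiplication. The Schur complement is symmetric, and its quadratic form takes only values taken by that of $M$. Hence it is lagging. ∎

### B. The Load Game

The loads are divided into *selfish* loads $I$ and *flexible* loads $F$. Each $i\in I$ has a demand $P_{0,i}>0$ and the payoff $\min\{P_i,P_{0,i}\}$.

Let $v_i^o$ and $z_i$ be the Thévenin voltage and impedance seen by load $i$. Neither depends on $g_i$, and $P_i=g_i|v_i^o|^2/|1+g_i\omega_iz_i|^2$. The elasticity $\partial\log P_i/\partial\log g_i$ is
$$
\eta_i=\frac{1-|g_i\omega_iz_i|^2}{|1+g_i\omega_iz_i|^2}=1-2q_i,\qquad q_i=\operatorname{Re}\big(g_i\omega_ib_i^TY^{-1}b_i\big). \tag{2}
$$
Thus $P_i$ is maximal at the unique $g_i$ for which $\eta_i=0$. If $v_i^o=0$, the load is indifferent. In that case we still define $\eta_i$ by (2), and we break the tie by choosing $\eta_i=0$, which is optimal for every small $v_i^o\neq0$.

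**Definition 1 (Nash Equilibrium).** For fixed flexible conductances, $g$ is a Nash Equilibrium (NE) if every $i\in I$ has $P_i\ge P_{0,i}$ or $\eta_i=0$.

**Dynamic Load Model.** Selfish loads follow
$$
\dot g_i=g_if_i,\qquad f_i=\min\Big\{1-\frac{P_i}{P_{0,i}},\ \eta_i\Big\},\qquad i\in I. \tag{3}
$$
The first term is the load model of [1], multiplied by a positive gain. The second makes a load retreat once it has passed its own power maximum. Rest points of (3) are NE. Flexible conductances are arbitrary piecewise continuous signals. They may vanish, since our uniform estimates extend to that case by continuity.

Lemma 1 gives $\operatorname{Re}(\omega_iz_i)>0$. With $G=\operatorname{Re}Y$, it also gives $q_i\ge\mu^{-1}g_ib_i^TG^{-1}b_i$ and $|v_i|^2\le(b_i^TG^{-1}b_i)(s^*G^{-1}s)$. Hence
$$
0<q_i<1,\qquad q_i\le Kg_i,\qquad P_i\le\bar Pq_i,\qquad\text{where }\bar P:=\mu\,s^*G_0^{-1}s. \tag{4}
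$$
Consequently $1-K_0g_i\le f_i\le1$, where $K_0$ depends on the demands. Solutions of (3) therefore exist for all $t\ge0$ and are bounded away from zero.

A demand is *heavy* if $P_{0,i}\ge\bar P$. By (4), a load with heavy demand always has $P_i<P_{0,i}$ and $f_i=\eta_i$.

**Definition 2 (Voltage Collapse).** Load $i$ collapses if $g_i(t)\to\infty$. By (4), this implies $v_i(t)\to0$.

### C. The Load Graph

The *load graph* has the nodes and ground as vertices, and one edge for each load. Lines are not edges. Put
$$
r(S)=\dim\operatorname{span}\{b_i:i\in S\},\qquad\delta(S)=|S|-2r(S).
$$
Since $r$ is submodular, $\delta$ is supermodular.

**Definition 3 (Sparse Sets and Circuits).** A set of loads is *sparse* if $\delta(S)\le-1$ for all its nonempty subsets $S$. A *circuit* is a minimal set that is not sparse.

Single loads have $\delta=-1$, and adding a load raises $\delta$ by at most one. So circuits have $\delta=0$.

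A connected edge set on $k$ vertices has rank $k-1$, and $\delta$ is additive over components. Sparsity therefore means that every $k\ge2$ vertices carry at most $2k-3$ edges. By the theorem of Pollaczek-Geiringer and Laman [13], [14], these are exactly the independent sets of bars in a generic planar framework. Two parallel edges form a circuit, and so does $K_4$.

The proofs below use only that the $b_i$ are nonzero real vectors. We may thus change basis freely.

## III. A Combinatorial Criterion for Voltage Collapse

### A. A Convex Potential

From now on, $x_i=\log g_i$ and $X_a=\{i:x_i>a\}$.

**Proposition 1 (Potential).** The function $\Psi(x)=2\log|\det Y|-x(N)$ satisfies $\eta=-\nabla\Psi$ and has a positive definite Hessian. Moreover, uniformly on $\mathbb R^n$,
$$
\Psi(x)=2\int_0^\infty r(X_a)\,da-x(N)+O(1). \tag{5}
$$

*Proof.* Jacobi's formula gives $\partial_i\Psi=2q_i-1$. Let primes denote derivatives in a direction $w\in\mathbb R^n$. Then
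$$\Psi''=2\operatorname{Re}\operatorname{tr}(Y^{-1}\Sigma),\qquad\Sigma=Y''-Y'Y^{-1}Y'.$$
The matrix $\Sigma$ is a Schur complement of the lagging matrix
$$
\begin{bmatrix}Y''&Y'\\Y'&Y\end{bmatrix}=\begin{bmatrix}0&0\\0&Y_0\end{bmatrix}+\sum_ig_i\omega_i\begin{bmatrix}w_ib_i\\b_i\end{bmatrix}\begin{bmatrix}w_ib_i\\b_i\end{bmatrix}^T.
$$
By Lemma 1, $\Psi''\ge0$, with equality only if $\operatorname{Re}\Sigma=0$. In that case, for every $\xi$ and $\zeta=-Y^{-1}Y'\xi$,
$$\zeta^*G_0\zeta+\sum_ig_i|w_ib_i^T\xi+b_i^T\zeta|^2=0.$$
This forces $\zeta=0$ and $w_ib_i^T\xi=0$ for every $\xi$, so $w=0$.

By Cauchy–Binet, $\det\operatorname{Re}Y$ is a combination of the monomials $\prod_{i\in T}g_i$ for which $\{b_i\}_{i\in T}$ is independent. All these monomials have positive coefficients, because $G_0\succ0$. By Lemma 1, $\log|\det Y|=\max_Tx(T)+O(1)$. The greedy algorithm evaluates this maximum as $\int_0^\infty r(X_a)\,da$. ∎

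We next estimate the effect of loads that are close to being short circuits. For nonempty $U\subseteq N$, split $\mathbb R^m$ into $\operatorname{span}\{b_i\}_{i\in U}$ and its orthogonal complement, indexed by 1 and 2. The block $Y_{22}$ is the admittance matrix of the network with $U$ shorted. The load vectors of that network are the projections $\hat b_i$ onto the second summand, and their rank function is $r(S\cup U)-r(U)$. Denote its elasticities by $\eta^{/U}$.

**Lemma 2 (Near Short Circuits).** Let $\underline g=\min_Ug_i$ and $\gamma=1+\max_{N\setminus U}g_i$, with $\gamma=1$ if $U=N$. Then
$$
\frac{c}{1+\max_Ug_i}\le\eta(U)-\delta(U)\le\frac{K\gamma}{\underline g}, \tag{6}
$$
$$
P_i\le\frac{Kq_i}{\underline g}\quad(i\in U),\qquad\quad|\eta_i-\eta_i^{/U}|\le\frac{K\gamma}{\underline g}\quad(i\notin U). \tag{7}
$$

*Proof.* We first show that $J=[\,\mathbb I;\,-Y_{22}^{-1}Y_{21}]$ is bounded uniformly in $g$. This is a complex version of the bound on scaled projections in [15]. By Cramer's rule, each entry of $Y_{22}^{-1}Y_{21}$ is, up to sign, a maximal minor of $[Y_{21}\ Y_{22}]$ divided by $\det Y_{22}$. Such a minor is a combination of monomials $\prod_{i\in T}g_i$ with $\{\hat b_i\}_{i\in T}$ independent. Each of these has a positive coefficient in $\det\operatorname{Re}Y_{22}\le|\det Y_{22}|$. So $\|J\|\le K$.

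Write $Y=Y^\circ+\operatorname{diag}(M,0)$, where $M$ collects the loads in $U$. Then $c\underline g\,\mathbb I\preceq\operatorname{Re}M\preceq K(\max_Ug_i)\mathbb I$. The Schur complement $H=J^*Y^\circ J$ is lagging, with $\operatorname{Re}H\succeq c\mathbb I$ and $\|H\|\le K\gamma$. Block inversion gives
$$
Y^{-1}=\operatorname{diag}(0,Y_{22}^{-1})+J(M+H)^{-1}J^T,\qquad\|(M+H)^{-1}\|\le K/\underline g.
$$
The second bound in (7) follows.

Since $q(U)=\operatorname{Re}\operatorname{tr}M(M+H)^{-1}$, we have
$$\eta(U)-\delta(U)=2\operatorname{Re}\operatorname{tr}H(M+H)^{-1}.$$
This gives the upper bound in (6). The lower bound follows from Lemma 1, because $\Gamma:=\operatorname{Re}(M+H)\preceq K(1+\max_Ug_i)\operatorname{Re}H$.

Finally, for $i\in U$, regard $b_i$ as a vector in the first summand. Then $v_i=b_i^T(M+H)^{-1}J^Ts$. By Lemma 1, $P_i\le Kg_i(b_i^T\Gamma^{-1}b_i)/\underline g\le Kq_i/\underline g$. ∎

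### B. Sparse Sets Cannot Collapse

**Theorem 1 (Sparsity Prevents Collapse).** Suppose that $I$ is sparse and that the flexible conductances stay below a cap $\bar g$.

1. Every solution of (3) satisfies $\limsup_{t\to\infty}\|g(t)\|\le K$. Here $K$ depends on $\bar g$, but not on the demands or the initial state.
2. If the flexible conductances are constant, an NE exists for all demands. If all demands are heavy, it is unique and globally asymptotically stable.

*Proof.* Absorb the flexible loads into $Y_0$. Its real part stays between $G_0$ and $KG_0$, so the error in (5) is uniform in time. Convexity, (5) and sparsity give
$$
x^+\!\cdot f\le x^+\!\cdot\eta\le\Psi(x-x^+)-\Psi(x)\le K+\int_0^\infty\delta(X_a)\,da\le K-\|x^+\|_\infty.
$$
The left side is the derivative of $\frac12\|x^+\|^2$ along (3). This proves 1.

From $f_i\ge1-K_0g_i$ we get $-x^-\!\cdot f\le nK_0-\|x^-\|_1$. Hence $x\cdot f<0$ on a large sphere. By Brouwer's theorem $f$ has a zero, which is an NE.

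Under heavy demand, the NE are the critical points of $\Psi$, and (3) reads $\dot x=-\nabla\Psi$. The function $\Psi$ is strictly convex, and by (5),
$$\Psi(x)\ge\|x^-\|_1+\|x^+\|_\infty-K. \tag{8}$$
It therefore has a unique critical point, which is globally asymptotically stable. ∎

### C. Every Circuit Can Collapse

The next lemma shows that the loads of a circuit pull up any member that falls behind.

**Lemma 3 (Escalation).** Let $S$ be a circuit and $\alpha\le\max_Sx_i$. Put $e_i=(\alpha-x_i)^+$ for $i\in S$, and $e_i=0$ otherwise. Then $e\cdot\eta\ge\|e\|_\infty-K$.

*Proof.* The level sets of $x+e$ are $X_a\cup S$ for $a<\alpha$ and $X_a$ for $a\ge\alpha$. Submodularity gives
$$0\le r(X_a\cup S)-r(X_a)\le r(S)-r(S\cap X_a).$$
Also, $e(N)=\int_{-\infty}^\alpha|S\setminus X_a|\,da$. Using convexity, (5) and $\delta(S)=0$, we obtain
$$
-e\cdot\eta\le\Psi(x+e)-\Psi(x)\le K+\int_{-\infty}^\alpha\delta(S\cap X_a)\,da.
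$$
The integrand vanishes for $a<\min_Sx_i$. For $\min_Sx_i\le a<\alpha$, the set $S\cap X_a$ is a nonempty proper subset of $S$, so the integrand is at most $-1$. ∎

**Theorem 2 (Collapse of a Circuit).** Let $S\subseteq I$ be a circuit, with any positive demands. There is a threshold $\hat g$ such that, if $g_i(0)\ge\hat g$ for all $i\in S$, then
$$g_i(t)\to\infty,\qquad v_i(t)\to0,\qquad P_i(t)\to0\qquad(i\in S),$$
whatever the loads outside $S$ do. If the demands in $S$ are heavy, this holds from every initial state, and there is no NE.

*Proof.* Suppose that $\dot x_i=\eta_i$ for all $i\in S$ on an interval $[t_0,t_1)$. By (6),
$$\frac d{dt}x(S)\ge\frac c{1+\max_Sg_i}>0. \tag{9}$$
Fix $\alpha$ no larger than the mean of $x(t_0)$ over $S$. Then $\alpha\le\max_Sx_i(t)$ throughout the interval, and Lemma 3 gives $\frac d{dt}\frac12\|e\|^2\le K-\|e\|_\infty$. With $K_1=\sqrt nK$, it follows that
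$$
\|e(t)\|\le\max\{\|e(t_0)\|,K_1\},\qquad\limsup_{t\to\infty}\|e(t)\|\le K_1\ \text{ if }t_1=\infty. \tag{10}
$$

Suppose $t_1=\infty$. If the increasing function $x(S)$ were bounded, then $\max_Sg_i$ would be bounded, because each $x_i$ is bounded below. This contradicts (9), so $x(S)\to\infty$. By taking $t_0$ large, we may apply (10) with arbitrarily large $\alpha$. Hence $\min_Sg_i\to\infty$, and $P_i\to0$ by (7).

This settles the dynamics under heavy demand. In that case an NE would require $\eta(S)=0$, which (6) excludes.

For general demands, (7) provides $\alpha_0$ such that $\min_Sx_i\ge\alpha_0$ implies $P_i/P_{0,i}\le2q_i$, and thus $f_i=\eta_i$, on $S$. Put $\alpha=\alpha_0+K_1+1$ and $\hat g=\exp\alpha$, so that $e(0)=0$. As long as $\min_Sx_i\ge\alpha_0$, (10) gives $\min_Sx_i\ge\alpha_0+1$. The solution therefore never leaves this region, and the preceding argument applies. ∎

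### D. How Much Cooperation Is Needed

Call $F$ *sufficient* if its loads can act so that all conductances stay bounded, for all demands and all initial states of the selfish loads.

**Corollary 1 (Least Cooperation).** The set $F$ is sufficient if and only if $N\setminus F$ is sparse. The least size of a sufficient set is $n-\rho$, where $\rho$ is the rank of the load graph in the generic planar rigidity matroid.

*Proof.* The first claim combines Theorems 1 and 2. The sparse sets are the independent sets of that matroid, so the largest have size $\rho$. ∎

**Remark 1.** A sufficient set needs only fixed conductance caps. An insufficient set cannot exclude collapse even with full information and centralized control. If recruiting each load has a nonnegative cost, a cheapest sufficient set is the complement of a maximum-weight basis. The greedy algorithm finds one in polynomial time, using the pebble game [16] to test sparsity.

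Giving every load its own series impedance turns the load graph into a forest, which is sparse. When that impedance is small, the equilibrium it creates is of little use to the loads of a circuit.

**Proposition 2 (Small Series Impedances).** Connect each load $i$ through an impedance $\varepsilon/\omega_i$. Let $S\subseteq I$ be a circuit of the original graph, with heavy demands. For small $\varepsilon$, each load in $S$ receives at most $K\sqrt\varepsilon$ at any NE.

*Proof.* Let $g_i<1/\varepsilon$ now denote the conductance of load $i$ combined with its series element. The load receives $(1-\varepsilon g_i)P_i(g)$. At an NE, therefore, $\eta_i=\varepsilon g_i/(1-\varepsilon g_i)$ on $S$.

Put $\alpha=\log(\theta/\sqrt\varepsilon)$, with $\theta>0$ fixed. For small $\varepsilon$, $x_i\le\alpha$ implies $\eta_i\le2\theta\sqrt\varepsilon$. If $x_i\le\alpha$ on all of $S$, then (6) gives $2n\theta\ge c/(2\theta)$. Choose $\theta$ so small that this is false. Then Lemma 3 applies and gives $\|e\|_\infty-K\le2n\theta\sqrt\varepsilon\|e\|_\infty$. Hence $\|e\|_\infty\le2K$ for small $\varepsilon$, so $\min_Sg_i\ge c/\sqrt\varepsilon$. Now use (7). ∎

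## IV. Extent and Speed of the Collapse

In this section all loads are selfish and all demands are heavy, so that $\dot x=-\nabla\Psi$. Constant flexible loads can be included in $Y_0$.

By supermodularity, the maximizers of $\delta$ over subsets of $N$ are closed under union and intersection. Let $E$ be the smallest maximizer and $C$ the largest. Either may be empty.

### A. Exponential Collapse

**Theorem 3 (Exponential Rates).** Let $\lambda$ be the point of least Euclidean norm in
$$\Pi=\{w\in\mathbb R^n:w(S)\ge\delta(S)\text{ for all }S\subseteq N\}.$$
Under heavy demand, every solution satisfies $\eta(t)\to\lambda$ and $g_i(t)=\exp(\lambda_it+o(t))$. The vector $\lambda$ is rational, positive on $E$, and zero elsewhere.

*Proof.* Convergence of the gradient is a general property of convex gradient flows [10], and we include a short argument. By convexity, $\|\eta(t)\|$ decreases to some $\nu\geq0$. Let $\ell$ be a limit point of $x(t)/t$, so $\|\ell\|\le\nu$. For $\tau<t$,
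$$(t-\tau)\nu^2\le\Psi(x(\tau))-\Psi(x(t))\le\eta(\tau)\cdot(x(t)-x(\tau)).$$
Dividing by $t$ and passing to the limit gives $\eta(\tau)\cdot\ell\ge\nu^2$. Hence $\|\eta(\tau)-\ell\|^2\le\|\eta(\tau)\|^2-\nu^2\to0$, and so $x(t)/t\to\ell$.

We have $\ell\ge0$ because $x$ is bounded below, and $\ell\in\Pi$ by (6). For $a\ge0$ let $U_a=\{i:\ell_i>a\}$. If $U_a$ is nonempty, the ratio $\gamma/\underline g$ in Lemma 2 tends to zero for $U=U_a$. Thus $\ell(U_a)=\delta(U_a)$ for all $a\geq0$. For $w\in\Pi$,
$$\ell\cdot w=\int_0^\infty w(U_a)\,da\ge\int_0^\infty\ell(U_a)\,da=\|\ell\|^2.$$
So $\ell=\lambda$, which is rational because $\Pi$ is a rational polyhedron.

Finally, $\delta(S)\le\lambda(S)\le\lambda(U_0)=\delta(U_0)$ for all $S$, and equality requires $S\supseteq U_0$. Hence $U_0=E$. ∎

### B. Polynomial Collapse and Surviving Loads

A load with $\lambda_i=0$ may still collapse. For $i\in C\setminus E$, let $D(i)$ be the smallest maximizer of $\delta$ that contains $i$. The *depth* $d_i$ is the largest $k$ for which there are loads $i=i_1,\dots,i_k$ in $C\setminus E$ with
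$$D(i_1)\subsetneq D(i_2)\subsetneq\dots\subsetneq D(i_k).$$
Put $d_i=0$ for $i\notin C$.

**Theorem 4 (Polynomial Rates and Survivors).** Under heavy demand, every solution has the following properties.

1. For $i\in C\setminus E$, $g_i(t)=\Theta(t^{d_i})$ as $t\to\infty$.
2. The conductances outside $C$ converge to the unique NE of the network with $C$ shorted.

In particular, the loads that collapse are exactly those in $C$, and their power tends to zero.

*Proof.* The main task is to show that $x_i=d_i\log t+O(1)$ for $i\notin E$.

**Step 1: Removing $E$.** By Theorem 3 and (7), the coordinates outside $E$ follow the gradient flow of the network with $E$ shorted, up to an exponentially decaying error. By convexity, their distance from any exact solution of that flow grows by at most the integral of this error, so it stays bounded.

In the shorted network, $\delta(S)$ becomes $\delta(S\cup E)-\delta(E)\le0$. In particular, its load vectors are nonzero. We may therefore assume $\max\delta=0$, and it suffices to find *one* solution of the form $d\log t+O(1)$. Call a set *tight* if its $\delta$ is zero.

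**Step 2: Adapted coordinates.** Partition $C$ into *blocks* according to the value of $D(i)$. Write $A'\succ A$ if $D(A')\subsetneq D(A)$. Since $i'\in D(i)$ if and only if $D(i')\subseteq D(i)$, the set $D(A)$ is the union of the blocks $A'\succeq A$. Every upward closed union of blocks is thus tight. One example is $V_A=D(A)\setminus A$.

Choose a complement $W_A$ of the span of $V_A$ in the span of $D(A)$. It has dimension $|A|/2$. By induction, the span of $D(A)$ is $\sum_{A'\succeq A}W_{A'}$. The dimensions of all the $W_A$ add up to $|C|/2=r(C)$, so their sum is direct.

Add a bottom block $O=N\setminus C$, with $d_O=0$, and let $W_O$ be a complement of the span of $C$. Both may be trivial. Change basis so that all these spaces are coordinate subspaces. This alters $\Psi$ by a constant. For $u\in\mathbb R^n$ put
$$Y^A(u)=\sum_{i\in A}\exp(u_i)\,\omega_ib_ib_i^T,$$
adding $Y_0$ when $A=O$. The sub-block $Y^A_{A'A''}$ vanishes unless $A',A''\succeq A$, and $Y^A_{AA}$ is definite.

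Call a pair $(A',A)$ *adjacent* if $A'\succ A$ and $d_{A'}=d_A+1$. By the definition of depth, each $A'\ne O$ belongs to an adjacent pair $(A',\pi(A'))$. Fix such a choice of $\pi$.

**Step 3: Expansion of the potential.** At $x=d\log t+u$ we have $Y=\sum_At^{d_A}Y^A(u)$. Multiply the rows and columns of each block $A$ by $t^{-d_A/2}$. With $\epsilon=t^{-1/2}$, the result is a matrix polynomial $M_0+\epsilon M_1+\epsilon^2M_2+\cdots$, in which $Y^A_{A'A''}$ carries the power $d_{A'}+d_{A''}-2d_A$ of $\epsilon$.

Thus $M_0=\operatorname{diag}(Y^A_{AA})$. Each adjacent pair contributes the off-diagonal blocks $Y^A_{A'A}$ and $Y^A_{AA'}$ to $M_1$, and the diagonal block $Y^A_{A'A'}$ to $M_2$. Nothing else contributes to $M_1$ or to the diagonal blocks of $M_2$. In the logarithm of the determinant, the coefficient of $\epsilon$ is zero, and that of $\epsilon^2$ is
$$\operatorname{tr}(M_0^{-1}M_2)-\tfrac12\operatorname{tr}\big((M_0^{-1}M_1)^2\big).$$
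The terms in $\log t$ cancel in $\Psi$, because $2\dim W_A=|A|$ for $A\neq O$. Hence, uniformly for bounded $u$,
$$
\Psi(d\log t+u)=\Psi_0(u)+\frac1t\sum_{\text{adjacent}}\psi_{A'A}(u)+O(t^{-3/2}), \tag{11}
$$
where
$$\Psi_0=\sum_A\Psi_A,\qquad\Psi_A=2\log|\det Y^A_{AA}|-u(A),$$
$$
\psi_{A'A}=2\operatorname{Re}\operatorname{tr}\big[(Y^{A'}_{A'A'})^{-1}\Sigma_{A'A}\big],\qquad\Sigma_{A'A}=Y^A_{A'A'}-Y^A_{A'A}(Y^A_{AA})^{-1}Y^A_{AA'}.
$$

We claim that $\psi_{A'A}>0$. By Lemma 1, it suffices to show $\Sigma_{A'A}\ne0$. For $A=O$ this holds because $Y^O$ is definite.

Let $A\ne O$. No block lies strictly between $A$ and $A'$, so $V=V_A\setminus A'$ is upward closed and tight. If $\Sigma_{A'A}=0$, the principal submatrix of $Y^A$ on $W_{A'}\oplus W_A$ has rank $|A|/2$. By part 1 of Lemma 1, this rank is $r(V\cup A)-r(V)$. Then $V\cup A$ is a tight set that contains $A$ and is smaller than $D(A)$, a contradiction.

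**Step 4: Coercivity.** Let $A\ne O$. The function $\Psi_A$ is unchanged when a constant is added to $u$ on $A$. The projections of the $b_i$, $i\in A$, onto $W_A$ have rank function $r_A(S)=r(S\cup V_A)-r(V_A)$. For nonempty $S\subsetneq A$, the set $S\cup V_A$ is not tight, so $2r_A(S)\ge|S|+1$.

Normalize $\min_Au_i=0$ and keep the term of a greedy basis in the Cauchy–Binet expansion, as in the proof of (5). This gives
$$\Psi_A\ge\max_Au_i-\min_Au_i-K.$$
Up to a constant, $\Psi_O$ is the potential of the network with $C$ shorted. The loads of that network are sparse, since $C$ is the largest maximizer. So $\Psi_O$ is coercive by (8).

It follows that $\Psi_0$ attains its minimum on a set $\mathcal M=\mathcal M_0+\operatorname{span}\{\mathbf 1_A:A\ne O\}$, with $\mathcal M_0$ compact. Define
$$h(u)=\sum_{\text{adjacent}}\psi_{A'A}(u)+d\cdot u.$$
We show that $h$ is coercive on $\mathcal M$. Write $u=u^0+\sum_A\xi_A\mathbf 1_A$ with $u^0\in\mathcal M_0$ and $\xi_O=0$. By homogeneity,
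$$\psi_{A'A}(u)=\exp(\xi_A-\xi_{A'})\,\psi_{A'A}(u^0).$$
Use the variables $\theta_A=\xi_A-\xi_{\pi(A)}$. Each $\xi_A$ is the sum of these variables along the $\pi$-path from $A$ to $O$. Therefore
$$h(u)\ge\sum_{A\ne O}\big(c\exp(-\theta_A)+k_A\theta_A\big)-K$$
with constants $k_A>0$. The right side is coercive in $\theta$.

**Step 5: A trapped solution.** Fix $\bar u\in\mathcal M$. Choose $R>0$ such that $h(\bar u+w)>h(\bar u)+1$ whenever $\|w\|=R$ and $\bar u+w\in\mathcal M$. On the compact part of the sphere $\|w\|=R$ where this inequality fails, $\Psi_0(\bar u+w)-\Psi_0(\bar u)$ has a positive minimum. So for all large $t$, on the whole sphere,
$$\Psi_0(\bar u+w)-\Psi_0(\bar u)+\frac{h(\bar u+w)-h(\bar u)}t\ge\frac1t.$$

Put $y(t)=d\log t+\bar u$ and $w=x-y$. When $\|w\|=R$, convexity and (11) give
$$
\frac d{dt}\frac{\|w\|^2}2\le\Psi(y)-\Psi(y+w)-\frac{d\cdot w}t\le-\frac1t+O(t^{-3/2}).
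$$
This is negative for all $t$ beyond some $t_0$. The solution with $x(t_0)=y(t_0)$ thus stays within distance $R$ of $y$. By Step 1, $x_i=d_i\log t+O(1)$ outside $E$ for every solution of the original system. This proves 1.

In particular, the coordinates outside $C$ are bounded, while $\min_Cg_i\to\infty$. By Theorem 3 and (7), every limit point of the bounded coordinates is a zero of $\eta^{/C}$. Shorting does not increase $\bar P$, so the demands remain heavy. By Theorem 1 this zero is the unique NE of the shorted network, which proves 2. The claim about power follows from (7). ∎

## V. Illustrations

The following cases are worked out analytically. All loads are selfish and all demands are heavy.

**Case 1 (DC star).** Let $n$ loads share a bus fed through a conductance $g_l$, as in [1]. Any two form a circuit, so $n-1$ must cooperate. With equal conductances, (3) becomes
$$\dot g=g\,\frac{g_l+(n-2)g}{g_l+ng}.$$
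One load converges to $g_l$. Two loads collapse with $g\sim g_lt/2$. Three or more collapse at the exponential rate $1-2/n$. These are the three behaviors of Theorems 3 and 4.

**Case 2 (Three-phase bus).** On a four-wire bus, a wye of loads is a tree and a delta is a triangle. Both are sparse. Together they form $K_4$, so all six conductances are $\Theta(t)$, for any admissible feeder and any lagging power factors. Capping any one of the six prevents collapse.

**Case 3 (Bipolar DC bus).** Loads 1 and 2 join the positive pole to ground. Load 3 joins the negative pole to ground, load 4 joins the two poles, and load 5 joins another node to ground. The maximizers of $\delta$ are $\emptyset$, $\{1,2\}$ and $\{1,2,3,4\}$. Hence
$$g_1,g_2=\Theta(t^2),\qquad g_3,g_4=\Theta(t),\qquad g_5\text{ converges}.$$
Loads 3 and 4 lie in no circuit. They collapse because the failure of the positive pole puts them in parallel. Their collapse in turn accelerates that of loads 1 and 2 from linear to quadratic.

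**Case 4 (Leading power factor).** The sign assumption on the susceptances cannot be dropped. Take one node with $Y_0=1-\mathrm j$ and two parallel loads with $\omega_i=1+2\mathrm j$. At $g=(1,1)$, each load sees $z_i=1/(2+\mathrm j)$, so $|g_i\omega_iz_i|=1$. This is an NE for all demands, although the two loads form a circuit.

## VI. Conclusions

In lossy resistive-inductive networks with unity or lagging power factors, Laman's count decides whether loads following (3) can collapse the voltage. The same count gives the least number of loads that must cooperate. Under heavy demand, the load graph also determines which loads collapse and how fast.

These results concern a quasi-static model, and bounded conductances do not guarantee voltages within operating limits. Two questions remain open here: (a) whether (3) always converges on sparse graphs when demands are not heavy, and (b) what replaces Laman's count when inductive and capacitive elements are mixed.
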